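# GRADIENT DESCENT FROM SMALL INITIALIZATION NEARLY SOLVES OVERPARAMETERIZED PLANTED NMF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-negative matrix factorization (NMF) is NP-hard, yet projected gradient descent from a random start usually fits the data well. Bjorck et al. proposed star-convexity as an explanation and proved it along random lines in a planted model. We analyze the algorithm itself in that model, where an $n\times\Theta(n)$ matrix is a product of iid factors of rank $r\asymp n^\gamma$, $0<\gamma<1$. With $k$ components, $r\le k\le n$, and a polynomially small random initialization, projected gradient descent reaches relative loss $O((r/k)^c)$ in $O(r\log n)$ iterations, with probability $1-O((r/k)^c)$. Here $c>0$ is a constant, and the loss is measured against the best rank-one approximation. Thus $O(r)$ components suffice for any fixed accuracy. We also determine the learning curve and the factors up to that time. The iterates pass a saddle at which star-convexity fails, and then follow the projection of a random straight line. They arrive at rectified Gaussian components that are almost uncorrelated with the planted ones.

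## 1 INTRODUCTION

NMF approximates a data matrix by a product of two non-negative matrices, whose columns are often read as the parts that make up the data (Lee and Seung, 1999). The problem is NP-hard (Vavasis, 2009), and in practice it is solved by local search from a random point. General guarantees for such methods concern stationarity (Lin, 2007) and leave open how good the fit is.

Bjorck et al. (2021) study this gap in an average-case model with iid planted factors. They prove that the loss is typically convex on the segment from a random point to the planted solution, and they argue that additional parameters make optimization easier. Their random points are independent of the data, whereas the iterates of an algorithm are not. Two questions therefore remain. Does gradient descent find a good factorization in this model? If it does, is it heading for the planted solution?

We answer both questions for small random initialization and a number of components that is a large multiple of the planted rank. Plain projected gradient descent reaches any fixed accuracy with only a constant factor of overparameterization. To our knowledge, this is the first guarantee of near-optimal loss for randomly initialized gradient descent on NMF with growing rank. The constraints matter in this regime: the limiting law of the learned entries has an atom at zero.

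The answer to the second question is no, at least until this accuracy is reached. The trajectory is governed by a scalar recursion that depends on the planted distribution only through its mean and variance. Its direction is set by the random initialization, and it is nearly orthogonal to the planted components.

## 2 NMF AND GRADIENT DESCENT

Let $X\in\mathbb R^{n\times m}$. We stack $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{m\times k}$ into $W=(U;V)$ and consider

$$\min_{W\ge0}\ \ell(W),\qquad \ell(W)=\tfrac12\|UV^\top-X\|^2 .$$

Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm and $\|\cdot\|_{\rm op}$ is the operator norm. Projected gradient descent is

$$W_{t+1}=\big(W_t-\eta\nabla\ell(W_t)\big)_+ ,\tag{1}$$

with the positive part taken entrywise.

In the planted model a constant matrix already has squared error $O(\|X\|^2/r)$, so error relative to $\|X\|^2$ says little. We use the more demanding **relative loss**

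$$L_t=\frac{\|U_tV_t^\top-X\|^2}{\|X-X_{(1)}\|^2},$$

where $X_{(1)}$ is the best rank-one approximation of $X$.

## 3 PROVING TYPICAL-CASE DESCENT

**Assumption 1.** *$X=U^*V^{*\top}/(\sigma^2\sqrt{nm})$, where $U^*\in\mathbb R^{n\times r}$ and $V^*\in\mathbb R^{m\times r}$ have iid entries from a fixed sub-Gaussian distribution with mean $\mu>0$ and variance $\sigma^2>0$. Moreover $m\asymp n$ and $r\asymp n^\gamma$ for a fixed $\gamma\in(0,1)$.*

This includes every distribution allowed by Bjorck et al., and every rank exponent they allow except $\gamma=1$. Rescaling $X$ only changes the scale of the initialization. We write $\lambda=\|X\|_{\rm op}$ and $\kappa=\mu^2/\sigma^2$. With high probability $\lambda\approx\kappa r$, and the other $r-1$ nonzero singular values are close to 1.

**Assumption 2.** *The number of components satisfies $r\le k\le n$. The entries of $W_0$ are iid copies of $\tau|N(0,1)|$, independent of $X$, where $n^{-O(1)}\le\tau\le n^{-5}$. The step size is $\eta=\eta_0/\lambda$ for a sufficiently small constant $\eta_0>0$.*

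Positive constants $c,C$ may depend on the distribution and on the constants in these assumptions, but not on $n$ or $k$. We take $n$ sufficiently large.

**Theorem 1.** *(**Main**) Under Assumptions 1 and 2 there are constants $c,C$, and a time $T$ that does not depend on $W_0$, such that the following holds with $\varepsilon=C(r/k)^c$. With probability at least $1-\varepsilon$,*

$$L_T\le\varepsilon\qquad\text{and}\qquad T\le Cr\log n .$$

So $k=r\cdot\mathrm{poly}(1/\varepsilon)$ components give accuracy $\varepsilon$. Linear dependence on $r$ is necessary, because every matrix of rank $k<r$ has relative loss at least $1-k/r-o(1)$.

To describe the trajectory, let $g\sim N(0,1)$. For $\theta\ge0$ define

$$f_\theta(g)=(h(\theta)+\theta g)_+,\qquad b(\theta)=\mathbb E[gf_\theta(g)],$$

where $h(\theta)$ is determined by $\mathbb Ef_\theta(g)=1$. The function $f_\theta$ is the $L^2$ projection of $1+\theta g$ onto the non-negative functions of mean one. With $\sigma_0^2=1-2/\pi$, set

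$$\theta_0=\tau\sigma_0\sqrt{k/(2\kappa)},\qquad \beta_t=1-\kappa\, b(\theta_t)^2,\qquad \theta_{t+1}=\theta_t+\eta\,\beta_t\,b(\theta_t).\tag{2}$$

Let $t_0$ be the first $t$ with $(1+\eta)^t\ge n$.

**Theorem 2.** *In the setting of Theorem 1, let $\mathcal V$ be a set of at most $n^2$ unit vectors in $\mathbb R^n$, determined by $X$. On an enlarged probability space there are matrices $\Gamma,\Gamma'$, jointly Gaussian given $X$ and with $N(0,1)$ entries, such that the following hold with probability at least $1-\varepsilon$, simultaneously for all $t_0\le t\le T$.*

*(a) (Saddle) $\|\nabla\ell(W_{t_0})\|\le1/n$ and $\ell(W_{t_0})\ge r/3$.*

*(b) (Learning curve) $|\sqrt{L_t}-\beta_t|\le\varepsilon$, and $\beta_T\le\varepsilon$.*

*(c) (Factors) With $f_{\theta_t}$ applied entrywise,*

$$\Big\|U_t-\sqrt{\tfrac{\lambda}{nk}}\,f_{\theta_t}(\Gamma)\Big\|+\Big\|V_t-\sqrt{\tfrac{\lambda}{mk}}\,f_{\theta_t}(\Gamma')\Big\|\le\varepsilon\sqrt\lambda .$$

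*(d) (No recovery) With $e_l$ the standard basis vectors of $\mathbb R^k$,*

$$\sum_{l=1}^k\max_{v\in\mathcal V}\big\langle v,(U_t-U_{t_0})e_l\big\rangle^2\le\varepsilon\,\|U_T-U_{t_0}\|^2 .$$

### 3.1 PROOF STRATEGY

**The comparison path** Until time $t_0$ the constraints are inactive. The iterates fit $X_{(1)}$, and each column acquires a tiny random component in the remaining singular space. This component grows until some entries reach zero, and rectifying it gives $f_\theta$. The linear part of $f_\theta$ reproduces $\kappa b(\theta)^2(X-X_{(1)})$, while the nonlinear parts average out over the $k$ components. This yields an explicit path that nearly satisfies (1).

**Stability** The difficulty is to keep the true iterates near this path. Leaving the saddle takes time $\eta t\asymp\log n$. To obtain $k=O(r)$, errors must grow no faster than the signal, up to a constant factor over this whole period. The Hessian has norm of order $r$, so a smoothness bound is far too weak. The projection in (1) is also not a contraction in operator norm, so we can only track Frobenius errors.

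**Proof sketch** Lemma 1 bounds the growth of the error using operator norms of the comparison path alone. It leaves one term, which comes from the leading singular vectors of $X$. Lemma 4 controls that term through the optimality conditions of the projection, together with the fact that all rows of $U$ descend on convex quadratics with the same Hessian. The error then grows at the rate of the signal, plus a correction whose integral is $O(1+\log(k/r))$. Full proofs are in Appendix A.

## 4 CONSEQUENCES

### 4.1 STAR-CONVEXITY ALONG THE TRAJECTORY

Star-convexity towards a point $W^*$ of zero loss implies $\ell(W)\le\langle\nabla\ell(W),W-W^*\rangle$. The planted solution, balanced and padded with zero columns, lies within $O(\sqrt r)$ of $W_{t_0}$. By Theorem 2(a), the inequality fails at $W_{t_0}$ by a polynomial factor. This is compatible with the theorem of Bjorck et al., which concerns independently sampled points.

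Their experiments also find gradients well aligned with a straight path. Theorem 2(c) gives a rigorous counterpart in our regime, since the trajectory is close to a projected straight line.

### 4.2 THE FACTORS THAT ARE FOUND

Take $\mathcal V$ to be the centered and normalized columns of $U^*$. By Theorem 2(d), matching every learned column with its best planted column explains at most an $\varepsilon$ fraction of the squared movement away from the saddle. In fact, the proof never uses non-negativity of the planted factors.

Let $\phi,\Phi$ be the standard normal density and distribution function. At the limit of (2), $f_\theta$ is proportional to $(g+a)_+$, where

$$a+\phi(a)/\Phi(a)=\mu/\sigma .$$

This law has an atom of mass $\Phi(-a)$ at zero. The mass is about 14.5% for half-normal planted entries and 5.3% for entries uniform on $[0,1]$. A good fit with many nearly vanishing entries is therefore not, by itself, evidence that NMF has found the parts of the data.

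### 4.3 SCOPE

The theorems are informative only when $k/r$ exceeds a constant. They do not cover $k=r$, missing entries, or the mean-matched initialization scale used in the experiments of Bjorck et al. They make no claim about exact convergence or about iterates after time $T$.

## 5 RELATED WORK

The closest work is that of Bjorck et al. (2021), from which we take the model and the question. Our Lemma 1 also starts from their expansion of the product along a segment. Arora et al. (2012) give NMF algorithms that run in polynomial time for constant rank or under separability. Li et al. (2016) and Li and Liang (2017) prove recovery for specially designed alternating updates started near the truth. Non-negative low-rank recovery has benign landscapes in some rank-one settings (Fattahi and Sojoudi, 2020), but can have spurious local minima (Zhang, 2025).

Without constraints, gradient descent from small random initialization is well understood (Ye and Du, 2021; Stöger and Soltanolkotabi, 2021; Jiang et al., 2023). Our first phase uses the observation from this literature that the early iterates behave like a power method. The new difficulty begins when the constraints become active.

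Comparing a wide model with nearly independent particles is the method of mean-field theory (Mei et al., 2018; Chizat and Bach, 2018). The standard error bounds there grow exponentially in the product of time and smoothness, which cannot give width $O(r)$ here. That a nonlinearity acts almost linearly on nearly orthogonal vectors is familiar from kernel random matrices (El Karoui, 2010).

## 6 CONCLUSIONS

In planted NMF of rank $n^\gamma$ with $0<\gamma<1$, a constant factor of overparameterization lets gradient descent from a small random start reach any fixed accuracy. The mechanism is averaging over many rectified random components, and it does not involve finding the planted ones. The dynamics at the true rank and the best exponent in Theorem 1 remain open.

## REFERENCES

- S. Arora, R. Ge, R. Kannan, A. Moitra. Computing a nonnegative matrix factorization – provably. STOC, 2012.
- J. Bjorck, A. Kabra, K. Weinberger, C. Gomes. Characterizing the loss landscape in non-negative matrix factorization. AAAI, 2021. We use the version titled *Star-convexity in non-negative matrix factorization*.
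- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- N. El Karoui. The spectrum of kernel random matrices. Ann. Statist., 2010.
- S. Fattahi, S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. JMLR, 2020.
- L. Jiang, Y. Chen, L. Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. SIAM J. Math. Data Sci., 2023.
- M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. GAFA, 2015.
- D. Lee, H. S. Seung. Learning the parts of objects by non-negative matrix factorization. Nature, 1999.
- Y. Li, Y. Liang. Provable alternating gradient descent for non-negative matrix factorization with strong correlations. arXiv:1706.04097, 2017.
- Y. Li, Y. Liang, A. Risteski. Recovery guarantee of non-negative matrix factorization via alternating updates. arXiv:1611.03819, 2016.
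- C.-J. Lin. Projected gradient methods for nonnegative matrix factorization. Neural Computation, 2007.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
- S. Vavasis. On the complexity of nonnegative matrix factorization. SIAM J. Optim., 2009.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- T. Ye, S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. arXiv:2106.14289, 2021.
- R. Y. Zhang. Nonnegative low-rank matrix recovery can have spurious local minima. arXiv:2505.03717, 2025.

## A PROOFS

### A.1 OVERVIEW

Section A.2 defines the comparison path and derives the main inequality. Section A.3 shows that the iterates are close to this path at time $t_0$. Sections A.4 and A.5 show that they stay close, and deduce both theorems. The probabilistic estimates are proved in Section A.6, and the properties of recursion (2) in Appendix B.

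### A.2 NOTATION AND THE MAIN INEQUALITY

For a matrix $A$ we write $|A|=\|A\|/\sqrt\lambda$, and $A_i$ is its $i$th row, viewed as a column vector. Matrix error terms are in Frobenius norm unless stated otherwise. When the time index is dropped, a superscript $+$ marks the next iterate. Put

$$d=r-1,\qquad K=k/r,\qquad c_0=\min(\gamma,1-\gamma)/20,\qquad\zeta=n^{-4c_0}.$$

Then $1/r$ and $r/n$ are $O(\zeta^5)$. We may assume that $K$ exceeds a large constant, since otherwise the theorems are vacuous.

**The data** By Fact 1, with high probability $X$ has a singular value decomposition $X=\lambda pq^\top+\bar X$, with $\bar X=E\Sigma H^\top$ of rank $d$, such that

$$\frac{\lambda}{\kappa d},\quad\sqrt n\,p_i,\quad\sqrt m\,q_j,\quad\Sigma_{ii},\quad\frac{X_{ij}}{\lambda p_iq_j}\quad\text{are all }1+O(\zeta^2),\tag{3}$$

$$\tfrac ndEE^\top-I,\quad\tfrac mdHH^\top-I,\quad\tfrac{\sqrt{nm}}dEH^\top\quad\text{have entries }O(\zeta^2).\tag{4}$$

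We fix such an $X$. Note that $\|\bar X_i\|\le Cp_i\sqrt\lambda$ and $\eta=O(\zeta^5)$. Let $Q=(E;H)/\sqrt2$, and let $\hat E,\hat H$ be $E,H$ with rows scaled to unit length.

**The clock** Put

$$b_t=b(\theta_t),\quad\alpha_t=\frac{h(\theta_t)-h(\theta_{t+1})}\eta,\quad\Theta_t=\theta_0(1+\eta)^t,\quad\vartheta_t=\min(1,\Theta_t).$$

By Fact 6, $\theta_t\le C\vartheta_t$, both $b_t$ and $\alpha_t$ lie in $[0,C\theta_t]$, and $\beta_t\in[0,1]$. Let $T$ be the first time with $\Theta_T\ge K^{c_1}$, where the constant $c_1\in(0,1)$ is chosen in Section A.5. Then $\Theta_{t_0}\le n^{-3}$ and $\eta T\le C\log n$. In particular $t_0<T\le Cr\log n$.

**The comparison path** Let $s_0=(U_0^\top p+V_0^\top q)/2$ and $w=s_0/\|s_0\|$. Fact 2 couples $W_0$ with a standard Gaussian matrix $Z^0\in\mathbb R^{d\times k}$. Set

$$Z=\sqrt{\tfrac k{k-1}}\,Z^0\big(I-\tfrac1k\mathbf 1\mathbf 1^\top\big),\qquad\Gamma=\hat EZ,\qquad\Gamma'=\hat HZ,$$

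$$U'_t=\sqrt\lambda\,\mathrm{diag}(p)\,f_{\theta_t}(\Gamma)\,\mathrm{diag}(w)=:\sqrt\lambda\,pw^\top+\tilde U_t .$$

Define $V'_t,\tilde V_t$ in the same way from $q$ and $\Gamma'$. Let $W'_t=(U'_t;V'_t)$ and $\Delta_t=W_t-W'_t$. The point $W^{\rm sad}=\sqrt\lambda\,(p;q)w^\top$ is a critical point of $\ell$.

Facts 2 and 3 give an event $\mathcal G$, of probability at least $1-C\zeta$, on which

$$\|W_0\|\le C\tau n,\quad\|s_0\|\ge\tau,\quad\sqrt k\,w_l=1+O(\zeta^2),\quad\|Z\|_{\rm op}\le C\sqrt k,\tag{5}$$

$$\|Q^\top W_0(I-ww^\top)-\tau\sigma_0Z\|\le C\zeta\tau\sqrt{dk},\tag{6}$$

$$\|\tilde U_t\|_{\rm op}\le C\theta_t,\qquad\|(\tilde U_t)_i\|\le C\theta_tp_i\sqrt\lambda\qquad(t\le T),\tag{7}$$

and likewise for $\tilde V_t$. We work on $\mathcal G$.

Define the model residual $M_t=\alpha_tpq^\top-\beta_t\bar X$ and the model gradient $G'_t=(M_tV'_t;M_t^\top U'_t)$. Fact 4 gives matrices $S_t,J_t$ with

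$$U'_tV_t'^\top-X=M_t+S_t,\qquad W'_{t+1}=(W'_t-\eta G'_t+\eta J_t)_+,\tag{8}$$

$$\mathbb E\,1_{\mathcal G}|S_t|^2\le C(\zeta^2\theta_t^2+\theta_t^4/K),\qquad\mathbb E\,1_{\mathcal G}|J_t|^2\le C\zeta^2\theta_t^2 .\tag{9}$$

For the true iterate, write $\Delta=(\Delta_U;\Delta_V)$ and

$$R=UV^\top-X,\qquad G=\nabla\ell(W)=(RV;R^\top U),\qquad A=R-M,\qquad D=\Delta_U\Delta_V^\top .$$

Finally, let $\Pi$ be the orthogonal projection $B\mapsto(I-pp^\top)B(I-qq^\top)$, and let $\Pi^\perp$ be its complement.

**Lemma 1.** *At every time $t\le T$,*

$$\langle G-G',\Delta\rangle\ge\tfrac12\|A\|^2-4\|S\|^2-(1+C\zeta+C\theta)\|\Delta\|^2+\langle\Pi^\perp R,D\rangle .$$

**Proof.** Let $B=\Delta_UV'^\top+U'\Delta_V^\top$. Then $\langle G,\Delta\rangle=\langle R,B+2D\rangle$ and $\langle G',\Delta\rangle=\langle M,B\rangle$, so

$$\langle G-G',\Delta\rangle=\langle A,B+2D\rangle+2\langle M,D\rangle .$$

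Since $B+D=UV^\top-U'V'^\top=A-S$, we have

$$B+2D=(A-S)+\Pi(A-S-B)+\Pi^\perp D .$$

Take the inner product with $A$ and discard $\|\Pi A\|^2$. This gives

$$\begin{aligned}\langle A,B+2D\rangle&\ge\|A\|^2-2\|A\|\|S\|-\|A\|\|\Pi B\|+\langle\Pi^\perp A,D\rangle\\&\ge\tfrac12\|A\|^2-4\|S\|^2-\|\Pi B\|^2+\langle\Pi^\perp A,D\rangle .\end{aligned}$$

By (7), $\Pi B=\Pi(\Delta_U\tilde V^\top+\tilde U\Delta_V^\top)$ has norm at most $C\theta\|\Delta\|$. Also

$$\langle\Pi^\perp A,D\rangle+2\langle M,D\rangle=\langle\Pi^\perp R,D\rangle+\langle\alpha pq^\top-2\beta\bar X,D\rangle .$$

The nuclear norm of $D$ is at most $\|\Delta\|^2/2$. Hence the last term is at least $-(1+C\zeta+C\theta)\|\Delta\|^2$. ∎

### A.3 REACHING THE SADDLE

**Lemma 2.** *$|\Delta_{t_0}|\le C\zeta\,\Theta_{t_0}$.*

**Proof.** We first analyze gradient descent without projection, and then check that it stays non-negative. Write $U=px^\top+\bar U$ and $V=qy^\top+\bar V$, where $\bar U^\top p=\bar V^\top q=0$. The iteration is

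$$x^+=x+\eta\big[(\lambda-x^\top y)y-\bar V^\top\bar Vx\big],\qquad\bar U^+=\bar U+\eta\big[\bar X\bar V-\bar Uyy^\top-\bar U\bar V^\top\bar V\big],$$

and symmetrically for $y,\bar V$. Let $\bar W=(\bar U;\bar V)$, $s=(x+y)/2$, $a=(x-y)/2$ and $\iota=\tau^2n^4\log n$. We show by induction that for $t\le t_0$,

$$\|\bar W_t\|\le3n\|W_0\|,\qquad\|a_t\|\le2\|s_0\|,\qquad\|s_0\|\le\|s_t\|\le\sqrt{\lambda+\iota}.\tag{10}$$

This holds at $t=0$, where $\|a_0\|\le\|s_0\|$ because $x_0,y_0\ge0$.

*The leading direction.* Under (10),

$$s^+=\big(1+\eta(\lambda-\|s\|^2)\big)s+e,\qquad a^+=\big(1-\eta(\lambda-\|s\|^2)\big)a+e',$$

with $\|e\|,\|e'\|\le\eta\iota\|s\|$. So $\|s^+\|$ lies between the values at $\|s\|$ of the two maps $z\mapsto z(1+\eta(\lambda\pm\iota-z^2))$. These maps are increasing on $[0,2\sqrt\lambda]$, which preserves the bounds on $\|s\|$.

Iterates of the lower map grow by a factor at least $1+\eta_0/2$ until they reach $\sqrt\lambda/2$. After that, their distance to $\sqrt{\lambda-\iota}$ is multiplied by at most $1-\eta_0/2$ per step. Hence $\|s_t\|=\sqrt\lambda+O(\tau)$ from a time $t_1\le C\log n\le1/\eta$ onwards.

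In one step $\|a\|$ grows by at most $C\eta\iota\sqrt\lambda$, and $s/\|s\|$ moves by at most $C\eta\iota$. We have $\eta t_0\le2\log n$ and $\iota\sqrt\lambda\log n=o(\tau)$. So the bound on $\|a\|$ is preserved, and

$$x_t,\,y_t=\|s_t\|w+O(\tau n).\tag{11}$$

*The other directions.* With $\mathcal X=\begin{pmatrix}0&\bar X\\\bar X^\top&0\end{pmatrix}$, equation (11) gives

$$\bar W^+=(I+\eta\mathcal X)\bar W-\eta\|s\|^2\bar Www^\top+O(\eta\tau n^{3/2}\|\bar W\|).$$

Thus $\|\bar W\|$ grows by a factor at most $1+\eta+C\eta\zeta^2$ per step. Since $(1+\eta)^{t_0}\le2n$, this completes the induction.

The error terms contribute at most $C\tau^2n^{9/2}\log n\le\tau$ at time $t_0$. The linear part multiplies $\bar Ww$ by a bounded factor before time $t_1$ and contracts it afterwards. Also $\mathcal XQ=Q\Sigma$, and the other eigenvalues of $\mathcal X$ lie in $[-2,0]$. Therefore

$$\bar W_{t_0}=Q(I+\eta\Sigma)^{t_0}Q^\top W_0(I-ww^\top)+O(\tau n).$$

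By (3), the diagonal entries of $(I+\eta\Sigma)^{t_0}$ are $(1+O(\zeta))(1+\eta)^{t_0}$. Using (6), (11) and $\tau n\le C\Theta_{t_0}/\sqrt k$, we obtain

$$W_{t_0}=W^{\rm sad}+\Theta_{t_0}\sqrt{\kappa/k}\,(E;H)Z+O(\zeta\Theta_{t_0}\sqrt\lambda).$$

The same expansion holds for $W'_{t_0}$. Indeed, the entries of $\Gamma,\Gamma'$ are $O(\sqrt k)$, so none is clipped by $f_{\theta_{t_0}}$. Facts 5 and 6 give $h(\theta_{t_0})=1+O(\Theta_{t_0}^2)$ and $\theta_{t_0}=\Theta_{t_0}+O(\Theta_{t_0}^2)$. The diagonal scalings are controlled by (3)–(5).

*The constraints.* Suppose $W_t\ge0$ and $t<t_0$. If $\|W_t\|\le1/n$, then $U_tV_t^\top\le X$ entrywise. The gradient is then non-positive, so $W_{t+1}\ge0$. Otherwise $\|s_{t+1}\|\ge\|s_t\|/2\ge c/n$, and by (10) and (11) every entry of $W_{t+1}$ is at least $c/n^2-C\tau n^2>0$. The projection therefore has no effect up to time $t_0$. ∎

### A.4 CONTROLLING THE LEADING DIRECTION

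Define

$$\omega_t=\max_{t_0\le j\le t}|\Delta_j|/\Theta_j,\qquad P_t=(W_t-W_{t+1})/\eta .$$

In this section we fix $t\in[t_0,T)$ and assume

$$\omega_t\le1/\Theta_T.\tag{12}$$

For $t_0\le j\le t$ it follows that $|\Delta_j|\le\omega_t\Theta_j\le\vartheta_j$. With (7), this gives $|W_j-W^{\rm sad}|\le C\vartheta_j$ and $|W_j|\le C$. The last constant does not depend on $\eta_0$, and we take $\eta_0$ small in terms of it. In particular $\eta\|W_j\|^2\le1/8$.

Entrywise, $P=\min(G,W/\eta)$. Hence

$$G\ge P,\qquad G=P\ \text{ wherever }W^+>0,\qquad\langle G,P\rangle\ge\|P\|^2.\tag{13}$$

**Lemma 3.** *Under (12), the loss is non-increasing on $[t_0,t+1]$, $L_{t_0}=1+O(n^{-3})$, and*

$$\sum_{j=t_0}^t\eta|P_j|\le C(1+\log\Theta_T).$$

**Proof.** Since $\|G\|\le\|R\|_{\rm op}\|W\|\le C\lambda\|W\|$, the segment from $W_j$ to $W_{j+1}$ lies in a ball $|W|\le C$. On this ball the Hessian has operator norm at most $C\lambda$. By (13), for small $\eta_0$,

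$$\ell(W_{j+1})\le\ell(W_j)-\tfrac\eta2\|P_j\|^2 .$$

Let $Y=UV^\top-\lambda pq^\top$, so that $R=Y-\bar X$. Then

$$\ell(W)-\tfrac12\|\bar X\|^2=\tfrac12\|Y\|^2-\langle\bar X,UV^\top\rangle .$$

Because $\bar Xq=0$ and $\bar X^\top p=0$, the inner product has absolute value at most $\|W-W^{\rm sad}\|^2$. At time $t_0$ we also have $\|Y\|^2\le C\lambda^2\vartheta_{t_0}^2\le\lambda\vartheta_{t_0}$. This proves the claim about $L_{t_0}$, and it shows that

$$\sum_{j=t_0}^{t'-1}\eta|P_j|^2\le C\vartheta_{t'}\quad(t'\le t),\qquad\eta|P_t|^2\le C .$$

Split $[t_0,t)$ into consecutive blocks of $\lceil1/\eta\rceil$ steps, the last possibly shorter. By Cauchy–Schwarz, a block ending at $t'$ contributes at most $C\sqrt{\vartheta_{t'}}$ to $\sum\eta|P_j|$. The blocks with $\Theta_{t'}\le1$ give a geometric series, and there are $O(1+\log\Theta_T)$ other blocks. ∎

**Lemma 4.** *Under (12), at time $t$,*

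$$\big|\langle\Pi^\perp R,D\rangle\big|\le C\lambda\,(|P|+|A|+\theta)\,\omega_t^2\Theta_t^2 .$$

**Proof.** Let $\delta_i=\|(\Delta_U)_i\|/(p_i\sqrt\lambda)$. For $z\in\mathbb R^n$ put $\|z\|_p^2=\sum_ip_i^2z_i^2$, so that $\|\delta\|_p\le|\Delta|$.

*Step 1: rows grow slowly.* The rescaled rows $u_i=U_i/p_i$ and $\xi_i=X_i/p_i$ satisfy

$$u_i^+=\big(u_i-\eta V^\top(Vu_i-\xi_i)\big)_+ .$$

For two rows $i,i'$, let $u=u_i-u_{i'}$ and $\xi=\xi_i-\xi_{i'}$. The term $\lambda q$ cancels in $\xi$, so $\|\xi\|^2\le C\lambda$. The projection is non-expansive and $\eta\|V\|^2\le1$, so

$$\|u^+\|^2\le\|u\|^2-2\eta\langle Vu,Vu-\xi\rangle+\eta\|Vu-\xi\|^2\le\|u\|^2+\eta\|\xi\|^2 .$$

Iterate this from time $j$ to time $t$, and average over $i'$ with weights $p_{i'}^2$. Using $\sum p_{i'}^2\|u_{i'}\|^2=\|U\|^2\le C\lambda$ and (7), we get

$$\delta_i(t)^2\le C\big(1+\delta_i(j)^2+\eta(t-j)\big).$$

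We have $\delta_i(t_0)\le n^{-3}/p_i\le1$. If $\delta_i(t)>1$, apply the last bound at the last time $j<t$ with $\delta_i(j)\le1$. This gives

$$\delta_i(t)^2\le C\delta_i(t)+C\eta\sum_{j=t_0}^t\delta_i(j),$$

which also holds trivially if $\delta_i(t)\le1$. By the triangle inequality and $\eta\sum_{j\le t}\Theta_j\le2\Theta_t$,

$$\|\delta(t)+\delta(t)^2\|_p\le C\omega_t\Theta_t,\tag{14}$$

where the square is entrywise.

*Step 2: the speed controls $Rq$.* Consider row $i$ of the $U$ block. By (13),

$$\lambda p_i(Rq)_i+\langle R_i,Y_i\rangle=\langle G_i,U_i\rangle=\langle P_i,U_i^++\eta G_i\rangle .$$

We have $\eta\|G_i\|\le\eta\|V\|(\|V\|\|U_i\|+\|X_i\|)$. So both $\eta\|G_i\|$ and $\|U_i^+\|$ are at most $Cp_i\sqrt\lambda(1+\delta_i)$. Also $\langle R_i,Y_i\rangle=\|Y_i\|^2-\langle\bar X_i,Y_i\rangle\ge-Cp_i\sqrt\lambda\|Y_i\|$. Hence

$$(Rq)_i\le C\big[(1+\delta_i)\|P_i\|+\|Y_i\|\big]/\sqrt\lambda .$$

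For a lower bound, test $G\ge P$ against $x=U^\top p\ge0$. Since $Vx=\lambda q+Y^\top p$,

$$\lambda(Rq)_i+\langle R_i,Y^\top p\rangle=\langle G_i,x\rangle\ge-C\sqrt\lambda\,\|P_i\| .$$

Together these bounds give

$$|(Rq)_i|\le C(1+\delta_i)\chi_i,\qquad\chi_i=\frac{\|P_i\|+\|Y_i\|}{\sqrt\lambda}+\frac{\|R_i\|\|Y\|}\lambda .$$

Lemma 3 gives $|R|\le C$. Since $Y=A+\alpha pq^\top+\kappa b^2\bar X$, it follows that $\|\chi\|\le C(|P|+|A|+\theta)$.

*Step 3: conclusion.* We have $\Pi^\perp R=Rqq^\top+pp^\top R-(p^\top Rq)pq^\top$. By Cauchy–Schwarz and (14),

$$|\langle Rqq^\top,D\rangle|\le\|\Delta_V\|\sqrt\lambda\sum_i|(Rq)_i|\,p_i\delta_i\le C\lambda\|\chi\|\,\omega_t^2\Theta_t^2 .$$

The second term is handled by exchanging $U$ and $V$. For the third, use $|p^\top Rq|\le C\|\chi\|\|1+\delta\|_p\le C\|\chi\|$ and $|p^\top Dq|\le\|\Delta\|^2$. ∎

### A.5 PROVING THEOREMS 1 AND 2

**One step** Assume (12). Since $G-G'=(AV+M\Delta_V;\,A^\top U+M^\top\Delta_U)$,

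$$\eta^2|G-G'|^2\le\tfrac\eta4|A|^2+C\eta^2|\Delta|^2 .$$

Since $\omega_t\Theta_t\le\vartheta_t$, Lemma 4 and Young's inequality give

$$\lambda^{-1}|\langle\Pi^\perp R,D\rangle|\le\tfrac18|A|^2+C(|P|+\vartheta_t)\omega_t^2\Theta_t^2 .$$

By (8) and non-expansiveness of the projection,

$$|\Delta^+|^2\le(1+\eta\zeta)\,|\Delta-\eta(G-G')|^2+(2\eta/\zeta)|J|^2 .$$

Put $\nu_t=\zeta+\vartheta_t+|P_t|$ and $\epsilon_t=(|S_t|^2+|J_t|^2/\zeta)/\Theta_t^2$. Combining the three displays with Lemma 1 yields

$$|\Delta_{t+1}|^2+\tfrac\eta2|A_t|^2\le|\Delta_t|^2+\eta(2+C\nu_t)\,\omega_t^2\Theta_t^2+C\eta\,\epsilon_t\Theta_t^2 .\tag{15}$$

The leading rate 2 is absorbed by $\Theta_{t+1}^2\ge(1+2\eta)\Theta_t^2$. Therefore

$$\omega_{t+1}^2\le(1+C\eta\nu_t)\,\omega_t^2+C\eta\epsilon_t .\tag{16}$$

**Induction** Let $\Lambda=\omega_{t_0}^2+\sum_{t_0\le t<T}\eta\epsilon_t$. We have $\sum\eta\theta_t^4/\Theta_t^2\le C\sum\eta\min(\Theta_t^2,\Theta_t^{-2})\le C$. So Lemma 2, (9) and $K\le n$ give

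$$\mathbb E\,1_{\mathcal G}\Lambda\le C\zeta\log n+C/K\le CK^{-2c_0}.$$

By Markov's inequality, with probability at least $1-CK^{-c_0}$ the event $\mathcal G$ holds and $\Lambda\le K^{-c_0}$.

While (12) holds, Lemma 3 gives $\sum_{j=t_0}^t\eta\nu_j\le C(1+\log\Theta_T)$. Then (16) gives $\omega_{t+1}^2\le C\Theta_T^C\Lambda$, with $C$ independent of $c_1$. As $\Theta_T\le2K^{c_1}$, we can choose $c_1$ so small that

$$\omega_{t+1}^2\Theta_T^3\le CK^{-c_0/2}\le1 .$$

The same bound holds for $\omega_{t_0}$, so (12) holds up to time $T$ by induction. Summing (15) as well, we obtain

$$\max_{t_0\le t\le T}|\Delta_t|^2+\sum_{t_0\le t<T}\eta|A_t|^2\le CK^{-c_0/2}=:\varrho^3 .\tag{17}$$

**Part (a)** We have $\|\nabla\ell(W_{t_0})\|\le C\lambda\|W_{t_0}-W^{\rm sad}\|\le C\lambda^{3/2}n^{-3}\le1/n$. Lemma 3 gives $\ell(W_{t_0})=(1+o(1))r/2$.

**Part (b) and Theorem 1** Since $R=M+A$, we have $|\sqrt{L_t}-\beta_t|\le C|A_t|+C\zeta$. By (17), every window of $\lceil\varrho/\eta\rceil$ steps in $[t_0,T)$ contains a time with $|A_t|\le\varrho$.

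Now $L_t$ is non-increasing, and $\beta_t$ changes by at most $C\eta$ per step. The window before $t$ therefore gives $\sqrt{L_t}\le\beta_t+C(\varrho+\zeta)$. If there is no such window, use $L_{t_0}=1+O(n^{-3})$ and $\beta_{t_0}=1-O(n^{-6})$ instead. The window after $t$ gives the matching lower bound. If there is no such window, then $\beta_t\le\beta_T+C(\varrho+\zeta)$, and $L_t\ge0$ suffices. Fact 6 gives $\beta_T\le CK^{-c}$. This proves (b) and Theorem 1.

**Part (c)** This follows from (17), since replacing $p,q,w$ by constant unit vectors changes $W'_t$ by $O(\zeta^2\sqrt\lambda)$.

**Part (d)** Let $U_t^\circ=\sqrt{\lambda/(nk)}\,(f_{\theta_t}(\Gamma)-\mathbf 1\mathbf 1^\top)$. By (c), $|U_t-U_{t_0}-U_t^\circ|\le CK^{-c}$. For a fixed unit vector $v$, the variable $\langle v,U^\circ_te_l\rangle$ has mean zero and is a $C/\sqrt k$-Lipschitz function of $Z^0$. By Gaussian concentration and a union bound, with probability $1-1/n$ it is $O(\sqrt{(\log n)/k})$ for all $v\in\mathcal V$, $l\le k$ and $t\le T$. The left side of (d) is thus at most $C\log n+CK^{-c}\lambda$.

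On the other hand, $L_T\le1/4$ implies

$$\tfrac12\|\bar X\|^2\le\langle\bar X,U_TV_T^\top\rangle\le2\|U_T-\sqrt\lambda\,pw^\top\|\,\|V_T\| .$$

Hence $\|U_T-U_{t_0}\|^2\ge c\lambda$, which proves (d). ∎

### A.6 CONCENTRATION

We use standard bounds from Vershynin (2018): Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the following consequence of Theorem 4.6.1. If $\Xi$ is $n\times r$ with $r\le n$ and iid standardized sub-Gaussian entries, then $\|\Xi^\top\Xi/n-I\|_{\rm op}\le C\sqrt{r/n}$ with probability at least $1-2e^{-r}$.

**Fact 1.** *Equations (3) and (4) hold with probability at least $1-1/n$.*

**Proof.** By Bernstein's inequality, all entries of $X$ equal $(1+O(\zeta^2))\kappa r/\sqrt{nm}$. So $p,q>0$ by the Perron–Frobenius theorem. The identities $\lambda p=Xq$ and $\lambda q=X^\top p$ then give all of (3) except the claim about $\Sigma$.

Write $U^*=\mu\mathbf 1\mathbf 1^\top+\sigma\Xi$, and let the columns of $F\in\mathbb R^{r\times d}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $\Psi=n^{-1/2}[\,U^*\mathbf 1/(\mu r),\ \Xi F\,]$, and define $\Psi'$ likewise from $V^*$. Then

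$$X=\Psi\,\mathrm{diag}(\kappa r,1,\dots,1)\,\Psi'^\top .$$

With the required probability, the row sums of $\Xi$ and the entries of $\Xi\Xi^\top-rI$ are $O(\sqrt{r\log n})$, the column sums of $\Xi$ are $O(\sqrt{n\log n})$, and the covariance bound above holds. Hence $\|\Psi^\top\Psi-I\|_{\rm op}=O(\zeta^2)$, and $\frac nd\Psi\Psi^\top-I$ has entries $O(\zeta^2)$. The same holds for $\Psi'$.

The first of these estimates gives the claim about $\Sigma$. Since $EE^\top=\Psi(\Psi^\top\Psi)^{-1}\Psi^\top-pp^\top$, the two together give the bound on $EE^\top$, and similarly on $HH^\top$. The last bound in (4) follows from $EH^\top=(X-\lambda pq^\top)+E(I-\Sigma)H^\top$. ∎

**Fact 2.** *There is a coupling of $W_0$ and $Z^0$ under which (5) and (6) hold with probability at least $1-C\zeta$.*

**Proof.** The entries of $s_0$ have a common mean of order $\tau\sqrt n$ and sub-Gaussian fluctuations of order $\tau$. So $\sqrt k\,w_l=1+O(\sqrt{(\log n)/n})$ for all $l$ with probability $1-1/n$. The other bounds in (5) are standard.

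For (6) we use Proposition 3.1 of Ledoux et al. (2015). Suppose that a centered random vector $\xi\in\mathbb R^d$ has a Stein kernel $\mathsf T$, meaning that $\mathbb E[\xi\varphi(\xi)]=\mathbb E[\mathsf T(\xi)\nabla\varphi(\xi)]$ for smooth test functions $\varphi$. Then the squared 2-Wasserstein distance from $\xi$ to $N(0,I)$ is at most $\mathbb E\|\mathsf T(\xi)-I\|^2$.

Write $W_0=\tau(\sqrt{2/\pi}\,\mathbf 1\mathbf 1^\top+\sigma_0\Omega)$. In terms of the uncentered value $z\ge0$, the half-normal law has Stein kernel $1-\sqrt{2/\pi}\,\Phi(-z)/\phi(z)\in[0,1]$. So the entries of $\Omega$ have a bounded kernel $\mathsf t$ of mean one. The vector $Q^\top\Omega e_l$ then has as its kernel the conditional expectation of $\sum_i\mathsf t(\Omega_{il})Q_iQ_i^\top$. Coupling the columns independently gives

$$\mathbb E\|Q^\top\Omega-Z^0\|^2\le Ck\sum_i\|Q_i\|^4\le Ckd^2/n\le C\zeta^5dk .$$

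By Markov's inequality, $\|Q^\top\Omega-Z^0\|\le\zeta\sqrt{dk}$ with probability at least $1-C\zeta^3$. The remaining terms in (6) are

$$\|Z^0(I-ww^\top)-Z\|\le C\sqrt k,\qquad\|Q^\top\mathbf 1\|\,\|(I-ww^\top)\mathbf 1\|\le C\sqrt{k\log n},$$

and both are at most $\zeta\sqrt{dk}$. ∎

The columns $z_l$ of $Z$ are standard Gaussian, with cross-covariance $\varpi I$ for $\varpi=-1/(k-1)$. Let a square-integrable function $\psi$ have Hermite components $\psi_j$. By Mehler's formula,

$$\mathrm{Var}\sum_lv_l\psi(z_l)=\sum_{j\ge1}\mathbb E\psi_j^2\,\big[(1-\varpi^j)\|v\|^2+\varpi^j\langle v,\mathbf 1\rangle^2\big].\tag{18}$$

Each bracket is at most $2\|v\|^2$, and for $v=\mathbf 1$ the bracket with $j=1$ vanishes. Below, $U^\circ$ is as in Section A.5 and $V^\circ$ is its analogue. They differ from $\tilde U,\tilde V$ by left and right diagonal factors with entries $1+O(\zeta^2)$.

**Fact 3.** *Outside an event of probability $1/n$, (5) implies (7).*

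**Proof.** The row bound follows from $|f_\theta(g)-1|\le C\theta(1+|g|)$ and $\|\Gamma_i\|\le\|Z\|_{\rm op}$. For a unit vector $v\in\mathbb R^k$, (18) gives $\mathbb E\|U^\circ v\|^2\le C\theta^2\lambda/k\le C\theta^2$. Since $\|\hat E\|_{\rm op}\le C\sqrt{n/d}$, the map $Z^0\mapsto\|U^\circ v\|$ is $C\theta/\sqrt k$-Lipschitz. So $\|U^\circ v\|\le C\theta$ with probability at least $1-e^{-3k}$. Take a union bound over a $1/2$-net of size $5^k$ and over $t\le T$. ∎

**Fact 4.** *There are $S_t,J_t$ satisfying (8) and (9).*

**Proof.** Let $N(g)=f_\theta(g)-1-bg$. Its Hermite expansion starts at degree two, and $\mathbb EN^2\le C\theta^4$ by Fact 5. So for standard Gaussians $g,g'$ with correlation $\rho$,

$$|\mathbb EN(g)N(g')|\le C\theta^4\rho^2 .\tag{19}$$

*The residual.* Expanding the product gives

$$S=\sqrt\lambda\,\tilde Uwq^\top+\sqrt\lambda\,p(\tilde Vw)^\top+(\tilde U\tilde V^\top-\kappa b^2\bar X)-\alpha pq^\top .$$

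For the last term, $|\alpha pq^\top|\le C\zeta\theta$. On $\mathcal G$ we have $\|\tilde Uw\|\le2\|U^\circ\mathbf 1\|/\sqrt k+C\zeta\theta$. By (18) with $v=\mathbf 1$, $\mathbb E\|U^\circ\mathbf 1\|^2/k\le C\theta^4/K$. This bounds the first term, and the second is symmetric.

In the third term, replacing $\tilde U\tilde V^\top$ by $U^\circ V^{\circ\top}$ costs $C\zeta\theta^2$ in $|\cdot|$ on $\mathcal G$. By (18), each entry of $U^\circ V^{\circ\top}$ has variance at most $C\lambda^2\theta^4/(knm)$. These variances contribute $C\theta^4/K$ to (9). By (3), (4) and (19), with $\rho=\hat E\hat H^\top$, the mean of entry $(i,j)$ is

$$\frac\lambda{\sqrt{nm}}\big(b^2\rho_{ij}+O(\theta^4\rho_{ij}^2)\big)=\big(\kappa b^2+O(\zeta^2\theta^2)\big)(EH^\top)_{ij}.$$

Since $|EH^\top-\bar X|\le C\zeta^2$, the bound on $S$ follows.

*The update.* By Fact 7, (8) holds with the $U$ block of $J$ equal to

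$$\beta\big[b\sqrt\lambda\,\mathrm{diag}(p)\,\Gamma\,\mathrm{diag}(w)-\bar X\tilde V\big]+\alpha pq^\top\tilde V .$$

On $\mathcal G$ the last term is $O(\zeta\theta)$ in $|\cdot|$. In the bracket, substitute $f_\theta(\Gamma')-\mathbf 1\mathbf 1^\top=b\hat HZ+N(\Gamma')$. By (3)–(5), both terms that are linear in $Z$ equal $b\sqrt{\lambda/(dk)}\,EZ$, up to $O(\zeta\theta)$ in $|\cdot|$, so they cancel. Up to the same error, what remains is $-\sqrt{\lambda/(mk)}\,EH^\top N(\Gamma')$.

Let $\rho'=\hat H\hat H^\top$, so that $\|\rho'\|^2\le Cm^2/d$. By (4) and (19), the expectation of $|\cdot|^2$ for this remainder is at most

$$C\theta^4\frac d{m^2}\sum_{i,j}|\rho'_{ij}|^3\le C\theta^4\frac d{m^2}\big(m+\zeta^2\|\rho'\|^2\big)\le C\zeta^2\theta^4 .$$

The $V$ block is symmetric. ∎

## B SCALAR CALCULATIONS

**Fact 5.** *The function $h$ is concave with $h(0)=1$, and there is a unique $\theta_*>0$ with $\kappa b(\theta_*)^2=1$. On $(0,\theta_*]$,*

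$$-C\le h'\le0,\qquad c\le b'\le C,\qquad0\le b\le\theta,\qquad|h-1|+\big(\mathbb E(f_\theta-1-\theta g)^2\big)^{1/2}\le C\theta^2 .$$

*In particular $|b-\theta|\le C\theta^2$ and $\mathbb E(f_\theta-1-bg)^2\le C\theta^4$.*

**Proof.** The region below the graph of $h$ is $\{(\theta,z):\mathbb E(z+\theta g)_+\le1\}$, which is convex. Put $a=h/\theta$. The normalization reads $a\Phi(a)+\phi(a)=1/\theta$, so $a$ decreases from $+\infty$ to $-\infty$. Integration by parts and implicit differentiation give

$$b=\theta\,\Phi(a),\qquad h'=-\phi(a)/\Phi(a),\qquad b'=\Phi(a)\,\mathrm{Var}(g\mid g>-a)>0 .$$

Since $f_\theta$ has mean one and is supported on $g\ge-a$, we have $b\ge-a\to\infty$. So $\theta_*$ exists and is unique. These identities also give the equation in Section 4.2. On $(0,\theta_*]$ the value $a$ is bounded below, which gives the derivative bounds.

The last bound is trivial for $\theta>1/2$. For $\theta\le1/2$, the inequality $1\le h_++\theta$ gives $h\ge1/2$. The negative part then satisfies $(h+\theta g)_-\le(\theta|g|-\frac12)_+\le\theta^2g^2$. Now use $1-h=\mathbb E(h+\theta g)_-$ and $f_\theta-1-\theta g=h-1+(h+\theta g)_-$. ∎

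**Fact 6.** *The sequence $\theta_t$ increases, and $\theta_t\le\min(\Theta_t,\theta_*)$. If $\Theta_t\le2$, then $\theta_t\ge\Theta_te^{-C\Theta_t}$. Moreover $0\le\alpha_t\le C\theta_t$, $|\beta_{t+1}-\beta_t|\le C\eta$, and $0\le\beta_t\le\min(1,C\Theta_t^{-c})$.*

**Proof.** By Fact 5, the drift $u(\theta)=b(\theta)(1-\kappa b(\theta)^2)$ satisfies

$$\max\big(\theta-C\theta^2,\ c\theta(\theta_*-\theta)\big)\le u(\theta)\le\min\big(\theta,\ C(\theta_*-\theta)\big)$$

on $[0,\theta_*]$. As $\eta\to0$, this gives the first sentence, and the bounds on $\alpha_t$ and $\beta_{t+1}-\beta_t$ follow from Fact 5. Next, $\theta_{t+1}\ge\theta_t(1+\eta)(1-C\eta\Theta_t)$ and $\sum_{j<t}\eta\Theta_j\le\Theta_t$, which gives the second sentence. Once $\Theta_t\ge1$ we therefore have $\theta_t\ge c$, and from then on $\theta_*-\theta_t$ is multiplied by at most $1-c\eta$ per step. Finally, $\beta_t\le C(\theta_*-\theta_t)$. ∎

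**Fact 7.** *For every real $g$, $\ f_{\theta_{t+1}}(g)=\big(f_{\theta_t}(g)+\eta(\beta_tb_tg-\alpha_t)\big)_+$.*

**Proof.** Let $\psi(\theta)=h(\theta)+\theta g$. The increment in the statement equals $\psi(\theta_{t+1})-\psi(\theta_t)$, so the identity is immediate if $\psi(\theta_t)\ge0$. If $\psi(\theta_t)<0$, then concavity and $\psi(0)=1$ give $\psi(\theta_{t+1})\le\psi(\theta_t)$. In that case both sides vanish. ∎
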